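\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\piRS}{\pi_{\mathrm{RS}}}

\title{A Short Proof of the Pessimistic Reward Guarantee in RLHF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the guarantee that \citet{xu2025} state for pessimistic reward fine-tuning (PET) in offline reinforcement learning from human feedback (RLHF). The existing argument imports a bound whose proof passes through the Hellinger distance, total variation, and an inversion of the sigmoid. Ours uses one application of Markov's inequality and one hyperbolic identity. The guarantee is false as worded, so we first correct it: the solution must be a saddle point, as the original proof already presumes, and the loss must be averaged. With the standard coverage coefficient, we then obtain the stated constants for every reward bound $R\ge 0.4$. For smaller $R$ we lose at most a factor of $2$, and we show that the stated constant can fail there. With a different loss weight, the same proof lowers the dependence on $R$ from $e^{2R}$ to $e^{R}$.
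\end{abstract}

\section{Introduction}

In RLHF \citep{christiano2017}, a reward model is fitted to preference data and a policy is optimized on that model. The policy can exploit the model's errors, a problem known as reward hacking \citep{gao2023}. \citet{xu2025} address it with PET, which trains the reward model against a rejection sampling policy. Their main result, Theorem 3.3 of that paper, says that rejection sampling on the learned reward competes with every rejection sampling policy that the dataset covers.

\textbf{Challenges in proving the guarantee:}
Their proof leaves the statistical work to Theorem 5.3 of \citet{liu2024}. That argument starts from a Hellinger concentration inequality for finite classes. It extends the inequality from a net to the whole class, using the Hellinger triangle inequality and separate perturbation estimates for the loss and the distance. It then passes to total variation and inverts the sigmoid to reach the reward error. There is also a mismatch, since that theorem concerns a maximin policy while PET solves a minimax problem. This leaves two questions:

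\textit{\textbf{Can one pass directly from the prediction loss to the reward error? For which solutions of the PET objective does the guarantee hold?}}

\textbf{A direct route through the likelihood ratio:}
We work with the square root of the likelihood ratio, divided by its mean. The logarithm of this quantity is Lipschitz in the reward, so the extension from a net takes one line. Under the Bradley--Terry model the mean has a closed form that already displays the reward error. Our contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item We prove the corrected guarantee, Theorem~\ref{thm:main}, in three short steps. The whole proof is Appendix~\ref{app:main}, and it uses no result from earlier papers.
\item We show that the guarantee applies to the minimax solution of PET when the reward class is convex and the solution has no ties.
\item We give counterexamples to the original statement without the saddle point condition, with a summed loss, and with its constant at small $R$.
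\end{enumerate}

\section{Preliminaries}

\subsection{Offline RLHF}
A reward model $r$ assigns a number $r(x,a)$ to a prompt $x$ and a response $a$. For a comparison $z=(x,a_1,a_2)$, put $\Delta_r(z)=r(x,a_1)-r(x,a_2)$. The label $\sigma$ is $+1$ if $a_1$ is preferred and $-1$ otherwise. The Bradley--Terry model \citep{bradley1952} is
\begin{equation}\label{eq:bt}
\cP_r(\sigma|z)=\frac{1}{1+e^{-\sigma\Delta_r(z)}}=\frac{e^{\sigma\Delta_r(z)/2}}{2\cosh(\Delta_r(z)/2)}.
\end{equation}
The dataset consists of $N$ independent pairs $(z^i,\sigma^i)$, with $z^i\sim\mu_{\mathcal D}$ and $\sigma^i\sim\cP_{r^*}(\cdot|z^i)$ for a true reward $r^*$. Let $\mu$ be the prompt distribution and $\piref$ a fixed reference policy. The value and the relative score of a policy $\pi$ are
\[
V_r(\pi)=\E_{x\sim\mu,\,a\sim\pi(\cdot|x)}[r(x,a)],\qquad J_r(\pi)=V_r(\pi)-V_r(\piref).
\]

\subsection{Reward Modeling}
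The prediction loss and the squared reward error of $r$ are
\[
\cL(r)=-\frac1N\sum_{i=1}^N\log\cP_r(\sigma^i|z^i),\qquad
Q(r)=\E_{z\sim\mu_{\mathcal D}}\bigl[(\Delta_{r^*}(z)-\Delta_r(z))^2\bigr].
\]
For a reward class $\cR$, let $N_\epsilon=N_\epsilon(\cR,\|\cdot\|_\infty)$ be the least number of sup-norm balls of radius $\epsilon$ that cover $\cR$. The centers may or may not be required to lie in $\cR$.

\subsection{Policy Optimization}
The rejection sampling (RS) policy $\piRS(\pi_0,r,n)$ draws $a_1,\dots,a_n$ independently from a base policy $\pi_0(\cdot|x)$ and returns a draw on which $r$ is largest. Let $\Pi=\{\piRS(\pi_0,r,n):r\in\cR\}$. Every policy in $\Pi$ returns one of the $n$ draws, so for $r\in\cR$,
\begin{equation}\label{eq:rs}
\max_{\pi\in\Pi}V_r(\pi)=\E\bigl[\max_i r(x,a_i)\bigr]=V_r(\piRS(\pi_0,r,n)).
\end{equation}

\section{A Guarantee for Pessimistic Reward Fine-Tuning}

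\textbf{The minimax problem and its solutions:}
For a weight $\beta>0$, the PET objective is
\begin{equation}\label{eq:mini}
\min_{r\in\cR}\max_{\pi\in\Pi}f(\pi,r),\qquad f(\pi,r)=J_r(\pi)+\beta\,\cL(r).
\end{equation}
Given $\hat r\in\cR$, let $\hat\pi=\piRS(\pi_0,\hat r,n)$. We call $\hat r$ a \emph{saddle point solution} if
\begin{equation}\label{eq:saddle}
f(\pi,\hat r)\le f(\hat\pi,\hat r)\le f(\hat\pi,r)\qquad\text{for all }\pi\in\Pi,\ r\in\cR.
\end{equation}
The first inequality always holds, by Eq.~\eqref{eq:rs}. The proof of \citet{xu2025} uses the second with $r=r^*$, but it does not follow from minimizing Eq.~\eqref{eq:mini}.

A saddle point solution minimizes Eq.~\eqref{eq:mini}. Its policy is also \emph{maximin}, meaning that it maximizes $\inf_{r\in\cR}f(\cdot,r)$ over $\Pi$. Indeed, Eq.~\eqref{eq:saddle} gives $\inf_r f(\pi,r)\le f(\pi,\hat r)\le\inf_r f(\hat\pi,r)$. The following partial converse is proved in Appendix~\ref{app:convex}. It is not used in the proof of the theorem.

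\begin{proposition}\label{pro:convex}
Let $\cR$ be convex and uniformly bounded, and let $\hat r$ minimize Eq.~\eqref{eq:mini}. Suppose that, almost surely, all draws attaining $\max_i\hat r(x,a_i)$ are the same response. Then $\hat r$ is a saddle point solution.
\end{proposition}

\textbf{Theoretical guarantees:}
We measure coverage by the coefficient of \citet{zhan2023}.

\begin{definition}\label{def:cov}
The coverage coefficient $C(\pi)=\mathcal C_{\mu_{\mathcal D}}(\cR,\pi,\piref)$ is the least $C\ge0$ such that
\[
J_{r^*}(\pi)-J_r(\pi)\le C\sqrt{Q(r)}\qquad\text{for all }r\in\cR.
\]
It is $+\infty$ if there is no such $C$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $r^*\in\cR$, and let every $r\in\cR$ take values in $[-R,R]$. Fix $\delta\in(0,1)$ and $\epsilon\ge0$ such that $\Lambda=\log(N_\epsilon/\delta)$ is finite and $\epsilon\le\Lambda/(4N)$. With probability at least $1-\delta$, the following holds for every $\beta>0$. If $\hat\pi=\piRS(\pi_0,\hat r,n)$ for a saddle point solution $\hat r$, or more generally if $\hat\pi$ is maximin, then every $\pi\in\Pi$ with $C(\pi)<\infty$ satisfies
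\begin{equation}\label{eq:general}
V_{r^*}(\pi)-V_{r^*}(\hat\pi)\le\frac{4\cosh^2(R)\,C(\pi)^2}{\beta}+\frac{3\beta\Lambda}{N}.
\end{equation}
In particular, for $\beta=\frac{\sqrt N(1+e^R)^2}{2\sqrt{6\Lambda}}$,
\begin{equation}\label{eq:main}
V_{r^*}(\pi)-V_{r^*}(\hat\pi)\le\frac{(1+e^R)^2\,\bigl(c_R\,C(\pi)^2+1\bigr)\sqrt{6\Lambda}}{4\sqrt N},
\qquad c_R=\frac{8}{(1+e^R+\tanh R)^2}.
\end{equation}
Here $c_R\le2$ for all $R\ge0$, and $c_R<1$ for all $R\ge0.4$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The bound stated by \citet{xu2025} is Eq.~\eqref{eq:main}, with the same $\beta$ and with $1$ in place of $c_R$. We call it the \emph{stated bound}. For $R\ge0.4$, Theorem~\ref{thm:main} implies it.

\begin{remark}\label{rem:diff}
Our statement differs from the original in five respects.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We require a saddle point or a maximin policy. Section~\ref{sec:ex1} shows that an arbitrary minimax solution is not enough.
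\item We average the loss, as do \citet{liu2024}, from whom the value of $\beta$ comes. Section~\ref{sec:ex2} shows that the result is false for the sum printed in \citet{xu2025}.
\item For small $R$, our factor $c_R$ exceeds $1$. Section~\ref{sec:ex3} shows that it cannot always be replaced by $1$.
\item The original leaves $\epsilon$ unspecified. When $\delta\le1/e$, our condition admits every $\epsilon\le1/(4N)$, including the choice $\epsilon=(6(1+e^R)N)^{-1}$ of \citet{liu2024}.
\item \citet{xu2025} attribute their coverage coefficient to \citet{zhan2023}, but print it without the square root. Definition~\ref{def:cov} restores the root. Proposition~\ref{pro:printed} treats the printed version.
\end{enumerate}
\end{remark}

\begin{remark}
Taking $\beta=2\cosh(R)\sqrt{N/(3\Lambda)}$ in Eq.~\eqref{eq:general} gives the bound
\[
2\cosh(R)\,\bigl(C(\pi)^2+1\bigr)\sqrt{3\Lambda/N},
\]
which grows as $e^R$ rather than $e^{2R}$. Also, for an arbitrary $\hat r\in\cR$ and its RS policy $\hat\pi$, both bounds of the theorem hold after adding $\eta=f(\hat\pi,\hat r)-\inf_r f(\hat\pi,r)$. The reason is that $f(\pi,\hat r)\le f(\hat\pi,r^*)+\eta$, and this comparison is the only use of optimality in the proof.
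\end{remark}

\begin{proposition}\label{pro:printed}
Define $C'(\pi)$ as in Definition~\ref{def:cov}, with $Q(r)$ in place of $\sqrt{Q(r)}$. Let $T$ be the stated bound evaluated at $C'(\pi)<\infty$. On the event of Theorem~\ref{thm:main}, and with $\beta$ as in Eq.~\eqref{eq:main}, the gap $V_{r^*}(\pi)-V_{r^*}(\hat\pi)$ is at most $T$ if $T\le R$ or $R\ge2$. In all cases it is at most $2T$.
\end{proposition}

The proof is in Appendix~\ref{app:printed}.

\section{Counterexamples}

\subsection{Setup}
There is one prompt and there are four responses, so a reward is a vector $(r_1,r_2,r_3,r_4)$. Take $n=2$ and $\delta=1/4$, and let $\pi_0=\piref$ be uniform on $\{1,2,3\}$. Every reward below has distinct values on these three responses. Its RS policy returns the best, middle and worst of them with probabilities $5/9$, $3/9$ and $1/9$. Let $\pi_{jk}$ be the RS policy that ranks $j$ best and $k$ worst. Then, for every reward $r$,
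\[
J_r(\pi_{jk})=\tfrac29(r_j-r_k).
\]
Every data point compares response $1$ with response $4$. With $\bar\sigma$ the average label and $\Delta_r=r_1-r_4$, Eq.~\eqref{eq:bt} gives
\[
\cL(r)=\log\bigl(2\cosh(\Delta_r/2)\bigr)-\Delta_r\bar\sigma/2.
\]
We take $\beta$ as in Eq.~\eqref{eq:main} and let $N\to\infty$. The letter $G$ denotes a standard normal variable.

\subsection{A Minimax Reward Alone Is Not Enough}\label{sec:ex1}
Let $R=3$, and let $\cR$ consist of
\[
r^*=(1,0,-3,1),\qquad r'=(2,0,3,2),\qquad r''=(2,-2,0,2).
\]
The three losses are equal on every dataset, whether summed or averaged. The values of $\max_\pi J_r(\pi)$ are $8/9$, $6/9$ and $8/9$. Hence $r'$ is the unique minimizer of Eq.~\eqref{eq:mini}, and $\hat\pi=\pi_{32}$.

Let $\pi=\pi_{12}$, the RS policy of $r''$. Both $r'$ and $r''$ give it a higher relative score than $r^*$ does, so $C(\pi)=C'(\pi)=0$ and the stated bound tends to $0$. Yet
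\[
V_{r^*}(\pi)-V_{r^*}(\hat\pi)=\tfrac29-\bigl(-\tfrac69\bigr)=\tfrac89
\]
on every dataset. This refutes Theorem 3.3 of \citet{xu2025} as worded. The example does not depend on a convention for division by zero. Adding $N^{-2}$ to $r'_4$ and $r''_4$ makes $Q(r')$ and $Q(r'')$ positive, and leaves the conclusion unchanged for large $N$.

\subsection{The Loss Must Be Averaged}\label{sec:ex2}
Replace $\cL$ by $N\cL$ in Eq.~\eqref{eq:mini}. Let $R=3$, and let $\cR$ consist of
\[
r^*=(1,-1,0,1),\qquad r'=(2,-1,3,2-N^{-1/2}).
\]
The policy $\pi=\pi_{12}$ again has $C(\pi)=C'(\pi)=0$. By the central limit theorem, $N(\cL(r^*)-\cL(r'))$ converges in distribution to $G/2-1/8$. It therefore exceeds $1/8$ with limiting probability $\Pr(G>1/2)>0.3>\delta$.

Since $\beta\to\infty$, on this event and for large $N$ the reward $r'$ is the best response to every policy. It is thus a saddle point solution, with $\hat\pi=\pi_{32}$. The gap is $2/9$, while the stated bound tends to $0$.

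\subsection{The Stated Constant Fails for Small Rewards}\label{sec:ex3}
Return to the averaged loss. Put $\tau=\sqrt{6\log(8)/N}$ and $R=324\tau$, and let $\cR$ consist of
\[
r^*=\tau\,(324,171,0,312),\qquad r'=N^{-1}(1,-1,0,1).
\]
For any $\epsilon=O(1/N)$ and large $N$, we have $\Lambda=\log 8$ and $\beta=(2+o(1))/\tau$. The policy $\pi=\pi_{13}$ has $J_{r^*}(\pi)=72\tau$ and $J_{r'}(\pi)>0$, and $\sqrt{Q(r')}=12\tau$. So $C(\pi)\le6$, and the stated bound is at most $(37+o(1))\tau$. The RS policy of $r'$ is $\pi_{12}$. It has $J_{r^*}(\pi_{12})=34\tau$, so its gap is $38\tau$.

The reward $r'$ is a saddle point solution exactly when $\frac{4}{9N}+\beta(\cL(r')-\cL(r^*))\le34\tau$. Here
\[
\cL(r')-\cL(r^*)=6\tau\bar\sigma-\log\cosh(6\tau),\qquad \E\bar\sigma=\tanh(6\tau).
\]
By the central limit theorem for bounded triangular arrays, $\beta(\cL(r')-\cL(r^*))/\tau$ converges in distribution to $36+12G/\sqrt{6\log8}$. So the stated bound fails with limiting probability at least
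\[
\Pr\bigl(G<-\sqrt{6\log8}/6\bigr)>0.27>\delta.
\]

\section{Related Work}

\subsection{Pessimism in offline RLHF}
The closest work is that of \citet{liu2024}, who analyze a maximin objective with KL regularization. Step 3 of our proof, which compares with $r^*$ and completes a square, is their argument without the KL term. Adversarial training against a relative score appears in \citet{cheng2022}, and the coverage coefficient is due to \citet{zhan2023}. With KL regularization, \citet{liu2024} and \citet{cen2024} show that the minimax and maximin formulations agree under regularity conditions. Proposition~\ref{pro:convex} is an analogue for rejection sampling, proved by the differentiation argument of \citet{danskin1966}.

\subsection{Concentration of likelihood ratios}
Applying Markov's inequality to a root likelihood ratio is classical \citep{barron1991}. Normalizing the ratio by its mean is a special case of Theorem 2.1 of \citet{zhang2006}, and \citet{barron2008} carry the normalized quantity over covers. The Bhattacharyya coefficient of an exponential family is known in closed form; see, for example, \citet{nielsen2011}. We claim none of these ideas. Our simplification is to combine them for the Bradley--Terry model. This removes the passage through the Hellinger distance and the separate sigmoid lemma used by \citet{liu2024} and in related analyses \citep{xie2024,huang2025}.

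\section{Conclusions and Limitations}
The PET guarantee follows from Markov's inequality, one identity, and completing a square. As originally worded it is false, so what we prove is the corrected statement described in Remark~\ref{rem:diff}. For a nonconvex reward class, a saddle point need not exist. The theorem still covers maximin policies in that case, but PET need not find one. For the coverage coefficient printed without its square root, we do not settle the exact constant when $R<2$ and the stated bound lies between $R$ and the trivial bound $2R$. There we obtain it only up to a factor of $2$.

\begin{thebibliography}{99}

\bibitem[Barron and Cover(1991)]{barron1991}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem[Barron et~al.(2008)]{barron2008}
A.~R. Barron, C.~Huang, J.~Q. Li, and X.~Luo. The MDL principle, penalized likelihoods, and statistical risk. In \emph{Festschrift in Honor of Jorma Rissanen}, 2008.

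\bibitem[Bradley and Terry(1952)]{bradley1952}
R.~A. Bradley and M.~E. Terry. Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345, 1952.

\bibitem[Cen et~al.(2024)]{cen2024}
S.~Cen, J.~Mei, K.~Goshvadi, H.~Dai, T.~Yang, S.~Yang, D.~Schuurmans, Y.~Chi, and B.~Dai. Value-incentivized preference optimization: A unified approach to online and offline RLHF. arXiv:2405.19320, 2024.

\bibitem[Cheng et~al.(2022)]{cheng2022}
C.-A. Cheng, T.~Xie, N.~Jiang, and A.~Agarwal. Adversarially trained actor critic for offline reinforcement learning. In \emph{ICML}, 2022.

\bibitem[Christiano et~al.(2017)]{christiano2017}
P.~Christiano, J.~Leike, T.~Brown, M.~Martic, S.~Legg, and D.~Amodei. Deep reinforcement learning from human preferences. In \emph{NeurIPS}, 2017.

\bibitem[Danskin(1966)]{danskin1966}
J.~M. Danskin. The theory of max-min, with applications. \emph{SIAM Journal on Applied Mathematics}, 14(4):641--664, 1966.

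\bibitem[Gao et~al.(2023)]{gao2023}
L.~Gao, J.~Schulman, and J.~Hilton. Scaling laws for reward model overoptimization. In \emph{ICML}, 2023.

\bibitem[Huang et~al.(2025)]{huang2025}
J.~Huang, B.~Li, C.~Dann, and N.~He. Can RLHF be more efficient with imperfect reward models? A policy coverage perspective. arXiv:2502.19255, 2025.

\bibitem[Liu et~al.(2024)]{liu2024}
Z.~Liu, M.~Lu, S.~Zhang, B.~Liu, H.~Guo, Y.~Yang, J.~Blanchet, and Z.~Wang. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. arXiv:2405.16436, 2024.

\bibitem[Nielsen and Boltz(2011)]{nielsen2011}
F.~Nielsen and S.~Boltz. The Burbea--Rao and Bhattacharyya centroids. \emph{IEEE Transactions on Information Theory}, 57(8):5455--5466, 2011.

\bibitem[Xie et~al.(2024)]{xie2024}
T.~Xie, D.~J. Foster, A.~Krishnamurthy, C.~Rosset, A.~Awadallah, and A.~Rakhlin. Exploratory preference optimization: Harnessing implicit $Q^*$-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.

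\bibitem[Xu et~al.(2025)]{xu2025}
Y.~Xu, H.~Kang, T.~Suresh, Y.~Wan, and G.~Singh. Learning a pessimistic reward model in RLHF. arXiv:2505.20556, 2025.

\bibitem[Zhan et~al.(2023)]{zhan2023}
W.~Zhan, M.~Uehara, N.~Kallus, J.~D. Lee, and W.~Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210, 2006.

\end{thebibliography}

\newpage
\appendix
\section{Detailed Theoretical Analysis}

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\textbf{Step 1: Markov's inequality.}
For a bounded reward $r$, put
\[
\rho(r)=\E\sqrt{\frac{\cP_r(\sigma|z)}{\cP_{r^*}(\sigma|z)}},\qquad
Z(r)=\rho(r)^{-N}\prod_{i=1}^N\sqrt{\frac{\cP_r(\sigma^i|z^i)}{\cP_{r^*}(\sigma^i|z^i)}},
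\]
where the expectation is over one data point. By independence, $\E Z(r)=1$. Apply Markov's inequality to the sum of $Z(g)$ over the $N_\epsilon$ centers $g$ of a cover. With probability at least $1-\delta$, every center has $Z(g)\le e^\Lambda$. We work on this event.

Each $r\in\cR$ is within $\epsilon$ of a center $g$. The logarithm of the sigmoid is $1$-Lipschitz, so $e^{-\epsilon}\le\sqrt{\cP_r/\cP_g}\le e^{\epsilon}$ pointwise. Thus $Z(r)\le e^{2N\epsilon}Z(g)\le e^{3\Lambda/2}$. Taking logarithms and multiplying by $2/N$,
\begin{equation}\label{eq:step1}
\cL(r^*)-\cL(r)\le\log\bigl(\rho(r)^2\bigr)+\frac{3\Lambda}{N}\qquad\text{for all }r\in\cR.
\end{equation}

\textbf{Step 2: the identity.}
Fix $r\in\cR$. Write $u=\Delta_{r^*}(z)$ and $v=\Delta_r(z)$, which lie in $[-2R,2R]$. Then $\rho(r)=\E\,b(z)$, where $b(z)=\sum_{\sigma=\pm1}\sqrt{\cP_{r^*}(\sigma|z)\cP_r(\sigma|z)}$. By Eq.~\eqref{eq:bt} and the identity $\cosh\frac u2\cosh\frac v2=\cosh^2\frac{u+v}4+\sinh^2\frac{u-v}4$,
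\[
b(z)^2=\frac{\cosh^2\frac{u+v}4}{\cosh\frac u2\cosh\frac v2}
=1-\frac{\sinh^2\frac{u-v}4}{\cosh\frac u2\cosh\frac v2}
\le1-\frac{(u-v)^2}{16\cosh^2R}.
\]
Since $\log y\le y-1$ and $(\E b)^2\le\E b^2$,
\begin{equation}\label{eq:step2}
\log\bigl(\rho(r)^2\bigr)\le-\frac{Q(r)}{16\cosh^2R}.
\end{equation}

\textbf{Step 3: completing the square.}
As $\hat\pi$ is maximin and $r^*\in\cR$, we have $f(\hat\pi,r^*)\ge\inf_{r\in\cR}f(\pi,r)$. The gap equals $f(\pi,r^*)-f(\hat\pi,r^*)$. Using Eqs.~\eqref{eq:step1} and~\eqref{eq:step2},
\begin{align}
V_{r^*}(\pi)-V_{r^*}(\hat\pi)
&\le\sup_{r\in\cR}\bigl[f(\pi,r^*)-f(\pi,r)\bigr]\notag\\
&\le\sup_{r\in\cR}\Bigl[J_{r^*}(\pi)-J_r(\pi)-\frac{\beta\,Q(r)}{16\cosh^2R}\Bigr]+\frac{3\beta\Lambda}{N}.\label{eq:step3}
\end{align}
By Definition~\ref{def:cov}, the last bracket is at most $C(\pi)s-\beta s^2/(16\cosh^2R)$ with $s=\sqrt{Q(r)}$. The maximum of this quadratic in $s$ is $4\cosh^2(R)\,C(\pi)^2/\beta$, which proves Eq.~\eqref{eq:general}.

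For Eq.~\eqref{eq:main}, put $t=(1+e^R)^2\sqrt{6\Lambda}/(4\sqrt N)$. The prescribed $\beta$ satisfies
\begin{equation}\label{eq:const}
\frac{3\beta\Lambda}{N}=t,\qquad\frac{4\cosh^2R}{\beta}=\frac{32\cosh^2R}{(1+e^R)^4}\,t=c_R\,t,
\end{equation}
because $(1+e^R)^2=2\cosh(R)(1+e^R+\tanh R)$. Finally, $c_R$ decreases in $R$, with $c_0=2$ and $c_{0.4}<0.98$.
\end{proof}

\subsection{Proof for Proposition~\ref{pro:convex}}\label{app:convex}

\begin{proof}
Only the second inequality of Eq.~\eqref{eq:saddle} needs proof. By Eq.~\eqref{eq:rs}, $\hat r$ minimizes
\[
h(r)=\E\bigl[\max_i r(x,a_i)\bigr]-V_r(\piref)+\beta\,\cL(r).
\]
Fix $r\in\cR$, and put $r_s=\hat r+s(r-\hat r)\in\cR$ for $0<s\le1$. For almost every prompt and set of draws, the single response $\hat a$ that maximizes $\hat r$ also maximizes $r_s$ once $s$ is small enough. Hence, as $s\downarrow0$,
\[
\frac{\max_i r_s(x,a_i)-\max_i\hat r(x,a_i)}{s}\longrightarrow r(x,\hat a)-\hat r(x,\hat a),
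\]
and these quotients are bounded in absolute value by $\|r-\hat r\|_\infty$. The term $V_r(\piref)$ is linear in $r$. The loss is convex, so $(\cL(r_s)-\cL(\hat r))/s\le\cL(r)-\cL(\hat r)$. Dominated convergence now gives
\[
0\le\limsup_{s\downarrow0}\frac{h(r_s)-h(\hat r)}{s}\le f(\hat\pi,r)-f(\hat\pi,\hat r).\qedhere
\]
\end{proof}

\subsection{Proof for Proposition~\ref{pro:printed}}\label{app:printed}

\begin{proof}
Write $C'=C'(\pi)$, so that $T=(C'^2+1)t$. If $C'\le\beta/(16\cosh^2R)$, the bracket in Eq.~\eqref{eq:step3} is never positive, and the gap is at most $t\le T$. Otherwise, Eq.~\eqref{eq:const} gives
\[
T\ge2C't>\frac{\beta t}{8\cosh^2R}=\frac1{2c_R}=\frac{(1+e^R+\tanh R)^2}{16}\ge\frac{(1+R)^2}{4}\ge R.
\]
Here we used $e^R\ge1+R+R^2/2$ and $\tanh R\ge R-R^2/2$. So this second case cannot occur when $T\le R$. When it does occur, the gap is at most $2R<2T$. If moreover $R\ge2$, then $T>(1+e^R)^2/16\ge2R$, because $(1+e^R)^2/R$ exceeds $32$ at $R=2$ and increases thereafter. The gap is then at most $T$.
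\end{proof}

\end{document}
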